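# Kolmogorov's Theorem Needs Exactly 2n − 1 Nonsmooth Inner Sums When n ≥ 3

Claude

*Autonomous unpublished manuscript*

**We consider exact representations of all continuous functions on the $n$-dimensional cube by Kolmogorov's formula, with inner functions independent of the represented function, and allow any finite number of additional terms with fixed $C^1$ inner maps. We show that the least number of nonsmooth inner sums is $2n-1$ for $n\ge3$ and 2 for $n=2$. If the additional terms are continuous functions of $d$ smooth functions, the least number is $2(n-d)+1$ for $d\le n-2$ and 2 for $d=n-1$. We also show that the singularity of Kolmogorov's staircases is unavoidable: for $n\ge3$, at least $2n-1$ of the inner functions of each variable are singular at almost every point.**

Girosi and Poggio (1989) objected to the use in neural networks of Kolmogorov's (1957) formula

$$f(x_1,\dots,x_n)=\sum_{q=1}^{2n+1}\varphi_q\Big[\sum_{p=1}^n\psi_{pq}(x_p)\Big] \tag{1.1}$$

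partly because its universal inner functions $\psi_{pq}$ are irregular. Kůrková (1991, 1992) answered by giving up exactness. She described the $\psi_{pq}$ as Devil's staircases of a second generation, in which each step is repeatedly broken into smaller ones, and showed that finite sigmoidal staircases suffice for approximation. We ask how far the replacement of Devil's staircases by smooth functions can go while the representation remains exact.

Two classical results limit the formula when its inner functions do not depend on $f$:

1. The number of terms cannot be lowered. For $n\ge2$ and any continuous real functions $\Psi_1,\dots,\Psi_{2n}$ on an $n$-dimensional cube, some continuous function is not of the form $\sum_q\varphi_q(\Psi_q)$ with continuous $\varphi_q$ (Sternfeld 1985; see also Dzhenzher 2021).
2. The inner functions cannot all be smooth, even if the number of terms is increased (Vitushkin and Khenkin 1967). The same holds when the outer functions have several, but fewer than $n$, variables (Fridman 1972; Kaufman 1974).

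These results leave open whether a single nonsmooth term, assisted by many smooth ones, could suffice. In the other direction, the inner functions can be made Lipschitz (Fridman 1967), and when they are strictly increasing, a change of the variables makes one inner sum linear. Derivatives that vanish almost everywhere, or in most entries of the Jacobian, have been noted as features of the known constructions (Freedman 2024; Song *et al.* 2025). We know of no earlier result that determines how many terms must behave in this way. We shall find the exact number.

Put $I=[0,1]$. By an *inner sum* we mean a function $\Psi(x)=\sum_{p=1}^n\psi_p(x_p)$ on $I^n$ with continuous, not necessarily monotone, $\psi_p$. We study representations

$$f(x)=\sum_{q=1}^{k}\varphi_q[\Psi_q(x)]+\sum_{j=1}^{K}h_j[g_j(x)] \tag{1.2}$$

where the $\Psi_q$ are inner sums, the maps $g_j:I^n\to\mathbb R^d$ are continuously differentiable, and the outer functions $\varphi_q,h_j$ are continuous. We may and do take the outer functions bounded. For $d=1$ and linear $g_j$, the second sum is a network with one hidden layer and arbitrary continuous activation functions. Define

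$$\kappa(n,d)=\begin{cases}2(n-d)+1&\text{if }1\le d\le n-2,\\ 2&\text{if }d=n-1.\end{cases}$$

We also need to say where a continuous $\psi:I\to\mathbb R$ behaves like a second generation staircase. The image of Lebesgue measure under $\psi$ has an absolutely continuous, an atomic, and a singular continuous part. Take a Borel set of Lebesgue measure zero that carries the last part and contains no atom. We call its preimage the *singular set* $S(\psi)$; it is determined up to a null set. Thus $\psi$ maps $S(\psi)$ into a null set without being constant on any subset of positive measure. For a strictly increasing function with derivative zero almost everywhere, $S(\psi)$ has full measure. It is null for analytic functions, for piecewise linear functions, and for the classical Devil's staircase.

The upper bound can be pictured with Kůrková's Rubik's cube-like structures. Each staircase divides the cube into boxes and gaps, and the corresponding term has the desired sign on the boxes. With $2n+1$ structures, the correct terms are in a majority everywhere. With $2n-1$, they can lose their majority only where all $n$ coordinates lie in gaps, that is, near finitely many points. Two functions of generic linear forms repair these points. They cause new errors on thin slabs, but the slabs are in general position, and a suitable weight keeps the errors below the margin of the majority.

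For the lower bound we split the variables into two groups $y$ and $z$. Sternfeld's theorem supplies measures in $y$ that nearly annihilate the nonsmooth terms, and by additivity the same measures work for every $z$. We take many such measures with disjoint supports and multiply each by a different oscillation in $z$. A smooth term can respond strongly to only a few of these oscillations, even if it may choose a different $y$ for each.

These ideas lead to the following theorems.

**Theorem 1.** *Let $1\le d\le n-1$ and $k<\kappa(n,d)$. Fix inner sums $\Psi_1,\dots,\Psi_k$ and a countable union $\mathcal G$ of compact subsets of $C^1(I^n,\mathbb R^d)$. Then the functions having a representation 1.2, with some finite $K$ and some $g_1,\dots,g_K\in\mathcal G$, form a set of first category in $C(I^n)$.*

We can take for $\mathcal G$ any finite set of $C^1$ maps. By the Arzelà–Ascoli theorem, we can also take a set containing all $C^2$ maps. So the number of smooth terms, and their inner maps if these are $C^2$, may even be chosen after $f$.

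**Theorem 2.** *Let $1\le d\le n-1$ and $k=\kappa(n,d)$. There exist positive numbers $w_1,\dots,w_n$, nondecreasing continuous functions $\psi_1,\dots,\psi_k$, and finitely many linear maps $L_1,\dots,L_K:\mathbb R^n\to\mathbb R^d$ such that every $f\in C(I^n)$ has the form*

$$f(x)=\sum_{q=1}^{k}\varphi_q\Big[\sum_{p=1}^nw_p\psi_q(x_p)\Big]+\sum_{j=1}^Kh_j(L_jx)$$

*with continuous $\varphi_q$ and $h_j$. If $d\le n-2$, one can take $K=2d^2$.*

In particular, for $n\ge3$, two of the $2n+1$ inner sums in equation 1.1 can be linear. Three cannot be $C^1$, and no finite number of $C^1$ terms can take the place of three.

**Theorem 3.** *Let $n\ge2$, let $m$ be any natural number, and let $\Psi_q(x)=\sum_p\psi_{pq}(x_p)$, $q=1,\dots,m$, be inner sums such that every $f\in C(I^n)$ equals $\sum_q\varphi_q(\Psi_q)$ for some continuous $\varphi_q$. Then, for each $p$, almost every $t\in I$ belongs to $S(\psi_{pq})$ for at least $\kappa(n,1)$ indices $q$.*

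Theorem 2 with $d=1$ shows that this number is also best possible.

We begin with the lower bounds. Their use of the Riemann–Lebesgue lemma has a precedent in Kaufman (1974). Write $x=(y,z)$ with $y\in I^{n-d}$ and $z\in I^d$. Fix a closed cube $Y\subset I^{n-d}$, a Borel set $Z\subset I^d$, a probability measure $\nu$ on $Z$ with bounded density, and a nonzero $\xi\in\mathbb R^d$. For natural $\lambda$ put $\chi_\lambda(z)=\cos(\lambda\,\xi\cdot z)$. Then $\chi_\lambda\to0$ weakly in $L^2(\nu)$, and $\int|\chi_\lambda|\,d\nu\ge\int\chi_\lambda^2\,d\nu\to1/2$. For a bounded Borel function $F$ on $Y\times Z$ put

$$[F]_\lambda=\sup_{y\in Y}\Big|\int F(y,z)\chi_\lambda(z)\,d\nu(z)\Big|$$

Call a family $\mathcal F$ of such functions *thin* if every infinite set of natural numbers has an infinite subset $\Lambda$ with

$$\sup_{F\in\mathcal F}\ \sum_{\lambda\in\Lambda}[F]_\lambda^2<\infty \tag{1.3}$$

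By passing to subsets successively, we see that finite unions and finite sums of thin families are thin. A family with $\sup_F[F]_\lambda\to0$ is thin. The next lemma gives another criterion.

**Lemma 1.** *Let $V_s:L^2(\mathbb R^d)\to L^2(\nu)$ be uniformly bounded linear operators indexed by a compact metric space. Assume that $V_sh$ and $V_s^*u$ are norm continuous in $s$ for all $h$ and $u$. Suppose that there is a constant $C$ such that for each $F\in\mathcal F$ there is $h$ with $\|h\|_2\le C$ for which every section $F(y,\cdot)$ equals $V_sh$ for some $s$. Then $\mathcal F$ is thin.*

*Proof.* For fixed $\lambda'$, the functions $V_sV_{s'}^*\chi_{\lambda'}$ form a compact subset of $L^2(\nu)$. Hence

$$\langle V_s^*\chi_\lambda,V_{s'}^*\chi_{\lambda'}\rangle=\langle\chi_\lambda,V_sV_{s'}^*\chi_{\lambda'}\rangle\to0\qquad(\lambda\to\infty)$$

uniformly in $s,s'$. From a given infinite set choose $\lambda_1<\lambda_2<\cdots$ so that this inner product has absolute value at most $2^{-i}$ whenever $\lambda=\lambda_i$ and $\lambda'=\lambda_j$ with $j<i$.

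For any parameters $s_1,s_2,\dots$, the Gram matrix of the vectors $V_{s_i}^*\chi_{\lambda_i}$ has absolute row sums at most $C'=1+\sup_s\|V_s\|^2$. Its norm is therefore at most $C'$, and

$$\sum_i|\langle V_{s_i}h,\chi_{\lambda_i}\rangle|^2\le C'\|h\|_2^2$$

Since the $s_i$ can be chosen independently of one another, inequality 1.3 follows. ∎

**Lemma 2.** *Let $k<\kappa(n,d)$, let $\Psi_1,\dots,\Psi_k$ be inner sums, let $\mathcal F$ be thin, and let $N>0$. Let $R$ be the set of $f\in C(I^n)$ that agree on $Y\times Z$ with $\sum_q\varphi_q(\Psi_q)+F$ for some $F\in\mathcal F$ and continuous $\varphi_q$ bounded by $N$. Then $R$ is nowhere dense.*

*Proof.* Adding zero terms, we may assume $k=\kappa(n,d)-1$. Write $\Psi_q(y,z)=\alpha_q(y)+\beta_q(z)$. We claim that for every closed cube $Y'\subset Y$ and every $\eta>0$ there is a signed measure $\mu'$ on $Y'$, of total variation 1, such that

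$$\Big|\iint\sum_q\varphi_q[\alpha_q(y)+\beta_q(z)]\,\chi_\lambda(z)\,d\mu'(y)\,d\nu(z)\Big|\le\eta \tag{1.4}$$

for all large $\lambda$, uniformly over the $\varphi_q$ bounded by $N$.

Suppose $n-d\ge2$, so that $k=2(n-d)$. By Sternfeld's theorem, the operator $(\varphi_q)\mapsto\sum_q\varphi_q(\alpha_q)$ from $\bigoplus_qC(\alpha_q(Y'))$ to $C(Y')$ is not onto. Its adjoint is therefore not bounded below. So there is $\mu'$ of total variation 1 whose images under the $\alpha_q$ have total variations summing to at most $\eta/N$. For this $\mu'$, the integral over $y$ in inequality 1.4 has absolute value at most $\eta$ for every $z$.

Suppose $n-d=1$, so that $k=1$. If $\alpha_1$ is constant on $Y'$, take half the difference of two distinct unit point masses. Otherwise $\Delta=\alpha_1(Y')$ is a nondegenerate interval. Let $\mu'$ be the image of normalized Lebesgue measure on $\Delta$ under the Borel map $t\mapsto\min\{y\in Y':\alpha_1(y)=t\}$. Then

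$$\int\varphi_1[\alpha_1(y)+\beta_1(z)]\,d\mu'(y)=\frac1{|\Delta|}\int_\Delta\varphi_1[t+\beta_1(z)]\,dt$$

As $\varphi_1$ varies, these functions of $z$ are uniformly bounded and equicontinuous, hence relatively compact in $L^2(\nu)$. Their inner products with $\chi_\lambda$ tend to zero uniformly, which proves the claim.

Now choose $\Lambda$ as in inequality 1.3, and let $C$ be the supremum there. Take $\ell$ disjoint closed cubes in $Y$, with measures $\mu_1,\dots,\mu_\ell$ given by the claim for $\eta=1/\ell$. Choose distinct $\lambda_1,\dots,\lambda_\ell\in\Lambda$ so large that inequality 1.4 holds for each pair $\mu_i,\lambda_i$ and $\int|\chi_{\lambda_i}|\,d\nu\ge1/3$. The measure

$$\mu=\sum_{i=1}^\ell\mu_i\otimes(\chi_{\lambda_i}\nu)$$

has total variation at least $\ell/3$. For $f\in R$,

$$\Big|\int f\,d\mu\Big|\le1+\sum_{i=1}^\ell[F]_{\lambda_i}\le1+\sqrt{C\ell}$$

If the closure of $R$ contained a ball of radius $r>0$, we would get $r\ell/3\le1+\sqrt{C\ell}$ for every $\ell$, which is impossible. ∎

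*Proof of Theorem 1.* Write $\mathcal G$ as an increasing union of compact sets $\mathcal G_N$. Fix a closed cube $Q=Y\times Z\subset I^n$ with rational vertices, a nonzero rational vector $\xi$, and a natural number $N$. Let $\nu$ have a continuous density $b$ with compact support in the interior of $Z$.

Let $\mathcal K$ consist of the maps $\Gamma(y,z)=Ag(y,z)+A'z$ on $Q$, where $g\in\mathcal G_N$ and $A,A'$ are $d\times d$ matrices of norm at most $N$, that satisfy

$$|\Gamma(y,z)-\Gamma(y,z')|\ge|z-z'|/N\qquad(y\in Y,\ z,z'\in Z) \tag{1.5}$$

This set is compact in $C^1(Q,\mathbb R^d)$. Each $\Gamma_y=\Gamma(y,\cdot)$ satisfies $|\det D\Gamma_y|\ge N^{-d}$ and maps the interior of $Z$ diffeomorphically onto an open set $\Omega_s$, where $s=(\Gamma,y)$.

The operators $V_sh=h\circ\Gamma_y$, $s\in\mathcal K\times Y$, are uniformly bounded from $L^2(\mathbb R^d)$ to $L^2(\nu)$. The function $V_sh$ is continuous in $s$ when $h$ is continuous with compact support, and hence for every $h$. The adjoint is given by

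$$V_s^*u=\frac{ub}{|\det D\Gamma_y|}\circ\Gamma_y^{-1}$$

on $\Omega_s$, and by zero elsewhere. It is weakly continuous in $s$, and its squared norm $\int u^2b^2|\det D\Gamma_y|^{-1}dz$ is continuous in $s$. So it is norm continuous.

Let $\mathcal F_1$ consist of the functions $h(\Gamma)$ with $\Gamma\in\mathcal K$ and continuous $h$ bounded by $N$. After replacing $h$ by zero outside a ball containing all the sets $\Gamma(Q)$, Lemma 1 shows that $\mathcal F_1$ is thin.

Let $\mathcal F_2$ consist of the continuous $F$ on $Q$, bounded by $N$, with the following property. There is $\Gamma\in\mathcal K$ with last component $\xi\cdot z$ such that, for each $y$, the function $G(t)=F(y,\Gamma_y^{-1}t)$ is constant on every segment in $\Omega_s$ parallel to the last axis. Extend $G$ by zero outside $\Omega_s$, and put $\omega_s=V_s^*1$ and $v=(0,\dots,0,\pi/\lambda)$. Then

$$\int F(y,\cdot)\chi_\lambda\,d\nu=\int G\omega_s\cos(\lambda t_d)\,dt=\frac12\int\big[(G\omega_s)(t)-(G\omega_s)(t+v)\big]\cos(\lambda t_d)\,dt$$

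By inequality 1.5, the support of $\omega_s$ has distance at least $\operatorname{dist}(\operatorname{supp}b,\partial Z)/N$ from $\partial\Omega_s$. Thus, for large $\lambda$, we have $G(t)=G(t+v)$ whenever $t$ or $t+v$ lies in this support. The integral is then at most $N\|\omega_s-\omega_s(\cdot+v)\|_1$ in absolute value. This tends to zero uniformly in $s$, because the $\omega_s$ form a compact set in $L^2$ with a common bounded support, and hence a compact set in $L^1$. So $\mathcal F_2$ is thin.

Let $R(Q,\xi,N)$ be the set given by Lemma 2 for the family of sums of at most $N$ members of $\mathcal F_1\cup\mathcal F_2$. These are countably many nowhere dense sets. It remains to show that each $f$ of the form 1.2 belongs to one of them.

The rank of a continuous matrix function is constant near a point where it is maximal. Applying this successively, we find a nonempty open subset of the interior of $I^n$ on which each $D_zg_j$ has a constant rank $\rho_j$. Pick a point $x^0$ in it. Pick a nonzero rational $\xi$ outside the row spaces of all $D_zg_j(x^0)$ with $\rho_j<d$.

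If $\rho_j=d$, put $\Gamma_j=g_j$. Otherwise form $\Gamma_j$ from $\rho_j$ components of $g_j$, followed by $d-1-\rho_j$ linear functions of $z$ and finally by $\xi\cdot z$, in such a way that $D_z\Gamma_j(x^0)$ is invertible. On a sufficiently small rational cube $Q$ around $x^0$, all $\Gamma_j$ belong to $\mathcal K$ once $N$ is large. Take $N$ also larger than $K$ and than the norms of the outer functions.

If $\rho_j=d$, then $h_j(g_j)\in\mathcal F_1$. If $\rho_j<d$, then throughout $Q$ the rows of $D_zg_j$ are combinations of the first $\rho_j$ rows of $D_z\Gamma_j$. In the coordinates $t=\Gamma_j(y,z)$ we therefore have $\partial g_j/\partial t_d=0$, so $h_j(g_j)\in\mathcal F_2$. Hence $f\in R(Q,\xi,N)$. ∎

*Proof of Theorem 3.* We may take $p=n$. If the assertion fails, there are a set $W$ of fewer than $\kappa(n,1)$ indices and a Borel set $Z\subset I$ of positive measure that misses $S(\psi_{nq})$ for every $q\notin W$.

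Up to a null set, the complement of $S(\psi)$ is a countable union of sets of two kinds. Those of the first kind are preimages of atoms, and $\psi$ is constant on them. On those of the second kind, $\psi$ carries Lebesgue measure to a measure with bounded density. They are obtained as preimages of the sets where the density of the absolutely continuous part is at most $1,2,\dots$, after removing the carriers of the other two parts. Both properties pass to subsets. Shrinking $Z$ while keeping its measure positive, we may assume that it has one of them for each $\psi_{nq}$ with $q\notin W$.

Take $d=1$, $Y=I^{n-1}$, $\xi=1$, and normalized Lebesgue measure $\nu$ on $Z$. For $q\notin W$, consider the family of functions $\varphi(\Psi_q)$ with $\varphi$ continuous and bounded by $N$.

If $\psi_{nq}$ is constant on $Z$, the family is thin, since $[\varphi(\Psi_q)]_\lambda\le N|\int\chi_\lambda\,d\nu|\to0$. Otherwise put $V_sh=h(s+\psi_{nq}(\cdot))$, where $s$ runs over the range of $\sum_{p<n}\psi_{pq}(x_p)$. This is a translation in $L^2(\mathbb R)$ followed by one fixed bounded operator. Lemma 1 applies, with $h$ equal to $\varphi$ on $\Psi_q(I^n)$ and zero elsewhere, and the family is again thin.

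Now apply Lemma 2 to the inner sums indexed by $W$ and to the sum of these thin families. For each $N$, the functions represented with outer functions bounded by $N$ form a nowhere dense set. This contradicts Baire's theorem. ∎

We turn to Theorem 2. We use the category method of Hedberg (1971) and Kahane (1975), including the separation of boxes by rationally independent weights. Fix positive $w_1,\dots,w_n$ linearly independent over $\mathbb Q$. Let $H$ be the complete metric space of $k$-tuples of nondecreasing continuous functions on $I$, with the uniform metric. For a tuple in $H$ put $\Psi_q(x)=\sum_pw_p\psi_q(x_p)$. The *size* of a superposition $\sum_q\varphi_q(\Psi_q)+\sum_jh_j(L_jx)$ is the sum of the supremum norms of its outer functions.

**Lemma 3.** *Fix linear maps $L_j$ and constants $c,M>0$. Suppose that for any disjoint compact sets $P^+,P^-\subset I^n$, a dense set of tuples in $H$ admits a superposition $u$ of size at most $M$ with $\pm u>c$ on $P^\pm$. Then, for some tuple, every continuous function is a superposition.*

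*Proof.* The condition on the tuple is open, since the same outer functions work for nearby tuples. By Baire's theorem, one tuple satisfies it for all disjoint pairs of finite unions of closed rational boxes, and hence for all pairs $P^\pm$. If $\|f\|=1$, take $P^\pm=\{\pm f\ge1/2\}$. Then

$$\|f-u/(4M)\|\le\max\{3/4,\ 1-c/(4M)\}<1$$

Repeat this with the successive remainders, suitably scaled. The resulting series of outer functions converge geometrically, and their sums represent $f$. ∎

Fix $P^\pm$, a tuple in $H$ to be approximated, and a tolerance. Choose $\delta>0$ so that the closed $\delta$-neighborhoods $U^\pm$ of $P^\pm$ in $I^n$ are more than $\delta$ apart. Distances in $I^n$ are taken in the maximum norm. For a large integer $m>k/\delta$ put $T=\{i/m:0<i<m\}$, and give $i/m$ the color $q\in\{1,\dots,k\}$ with $q\equiv i\pmod k$.

The *gaps* are the open intervals of radius $\gamma<1/(2m)$ around the points of $T$, and they inherit the colors of their centers. The *steps* of color $q$ are the components of $I$ after the gaps of color $q$ are removed. They have length at most $k/m$. Let $\psi_q$ be continuous, constant on these steps, and linear on the gaps between them. Take its step values $v_1<v_2<\cdots$ rational, with all differences $v_i-v_j$ $(i\ne j)$ distinct. Once $m$ is large enough, this can be done within the given tolerance for every $\gamma$. We fix such an $m$.

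A *box* of color $q$ is a product of $n$ steps of that color. On each such box $B$, the function $\Psi_q$ has a constant value $c_B$, and different boxes of that color have different values. Put $s_B=\pm1$ if $B$ meets $U^\pm$, and $s_B=0$ otherwise. No box meets both sets. Finally, let $e(x)$ be the number of coordinates of $x$ that lie in no gap of any color.

**Lemma 4.** *Let $L_1,\dots,L_J$ be $d\times n$ matrices whose $Jdn$ entries are algebraically independent over $\mathbb Q$. For all sufficiently small $\gamma$, there are continuous $h_j$ with $|h_j|\le1$ such that, for $x\in P^\pm$,*

$$\pm\sum_{j=1}^Jh_j(L_jx)\ge\begin{cases}J-e(x)&\text{if }e(x)\le d-1,\\ -e(x)&\text{otherwise.}\end{cases}$$

*Proof.* Let $e_0(x)$ be the number of coordinates of $x$ outside $T$. The set $X=\{x\in I^n:e_0(x)\le d-1\}$ is compact. We first show that, for each $x\in I^n$,

$$\#\{j:L_jx\in L_j(X\setminus\{x\})\}\le e_0(x) \tag{1.6}$$

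Suppose $L_jx=L_jx'$ with $x'\in X$ and $x'\ne x$. Choose a set $D$ of $d-1$ indices outside which the coordinates of $x'$ belong to $T$. Let $v$ be obtained from $x-x'$ by replacing the coordinates in $D$ by zero. Its entries belong to the field $\mathbb Q(x)=\mathbb Q(x_1,\dots,x_n)$. The columns of $L_j$ indexed by $D$ are linearly independent, so $v\ne0$.

These $d-1$ columns together with $L_jv$ have determinant zero. As a polynomial in the entries of $L_j$, this determinant has coefficients in $\mathbb Q(x)$. It is not the zero polynomial, because $v$ and the coordinate vectors indexed by $D$ are linearly independent. Thus the entries of $L_j$ are algebraically dependent over $\mathbb Q(x)$. If this happens for $r$ indices $j$, counting transcendence degrees gives

$$Jdn\le\operatorname{trdeg}_{\mathbb Q}\mathbb Q(x)+Jdn-r\le e_0(x)+Jdn-r$$

which proves inequality 1.6.

Put $C_j^\pm=L_j(X\cap U^\pm)$, and regard the distance to an empty set as infinite. There is $\rho>0$ such that every $x\in U^\pm$ satisfies $\operatorname{dist}(L_jx,C_j^\mp)\le3\rho$ for at most $e_0(x)$ indices $j$. Otherwise take counterexamples with $\rho\to0$. Pass to a convergent subsequence along which the sign, the coordinates belonging to $T$, and a set of $e_0+1$ offending indices are all fixed. The value of $e_0$ does not increase in the limit, and $U^+\cap U^-=\emptyset$, so the limit point violates inequality 1.6.

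Take a continuous $\zeta:[0,\infty]\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty]$. Define

$$h_j(t)=\zeta\big(\operatorname{dist}(t,C_j^+)/\rho\big)-\zeta\big(\operatorname{dist}(t,C_j^-)/\rho\big)$$

Let $\gamma$ be so small that moving $x$ by at most $\gamma$ moves each $L_jx$ by at most $\rho$. For $x\in P^+$, move each coordinate lying in a gap to the center of that gap. The resulting point $\bar x$ lies in $U^+$ and has $e_0(\bar x)=e(x)$. The subtracted term in $h_j(L_jx)$ is therefore nonzero for at most $e(x)$ indices. If $e(x)\le d-1$, then $\bar x\in X\cap U^+$, and the first term equals 1 for every $j$. The case of $P^-$ is symmetric. ∎

*Proof of Theorem 2 for $d\le n-2$.* Here $k=2(n-d)+1$. Take $J=K=2d^2$ matrices as in Lemma 4; they do not depend on $P^\pm$. Choose $\gamma$ and the $h_j$ by that lemma. Choose continuous $\varphi_q$ with $|\varphi_q|\le1$ and $\varphi_q(c_B)=s_B$ for all boxes of color $q$. Put

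$$u(x)=\sum_{q=1}^k\varphi_q[\Psi_q(x)]+a\sum_{j=1}^Jh_j(L_jx),\qquad a=\frac{4d-1}{4d^2}$$

Let $x\in P^\pm$ and $e=e(x)$. The gaps are disjoint, so $x$ lies in a box of every color with at most $n-e$ exceptions. Hence

$$\pm\sum_q\varphi_q[\Psi_q(x)]\ge k-2(n-e)=2(e-d)+1$$

If $e\ge d$, it follows that

$$\pm u(x)\ge1-ad+(2-a)(e-d)\ge\frac1{4d}$$

If $e\le d-1$, it follows that

$$\pm u(x)\ge1-2d+aJ+(2-a)e\ge\frac12$$

Lemma 3 applies with $c=1/(5d)$ and $M=k+J$. ∎

When $d=n-1$ and $k=2$, a point with one coordinate in a gap may receive one correct contribution and one wrong one. We break this tie by using functions of $n-1$ variables to halve the wrong contribution.

*Proof of Theorem 2 for $d=n-1$.* As linear maps take $J=4n(n+3)$ matrices as in Lemma 4, together with the $n$ projections that omit one coordinate. Choose $\gamma$ and the $h_j$ by Lemma 4. For each color $q=1,2$ we shall construct a superposition $u_q$ of size at most $1+n(n-1)/2$ with these properties:

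1. $|u_q|\le1+n/2$ everywhere.
2. $\pm u_q(x)=1$ if $x\in P^\pm$ has no coordinate in a gap of color $q$.
3. $\pm u_q(x)\ge-1/2$ if $x\in P^\pm$ has exactly one coordinate in a gap of color $q$.

This suffices. Indeed, put $u=u_1+u_2+(4n)^{-1}\sum_{j\le J}h_j(L_jx)$, and let $x\in P^\pm$. If no coordinate of $x$ is in a gap, then $\pm u(x)\ge2-1/4$. If exactly one is, then $\pm u(x)\ge1-1/2-1/4$. If two or more are, then $e(x)\le d-1$, and $\pm u(x)\ge-(n+2)+(n+3)-1/4$. So Lemma 3 applies with $c=1/5$ and $M=n^2+5$.

Fix a color and write $\psi,\Psi$ for $\psi_q,\Psi_q$. From now on, steps, gaps, and boxes are those of this color. For each $p$, call the numbers

$$\tau=w_pv_{i_p}+\sum_{r\ne p}w_r(v_{i_r}-v_{j_r}) \tag{1.7}$$

the *$p$-levels*, where all indices run over the steps. Call $\tau$ *proper* if $i_r=j_r$ for all $r\ne p$, and *stray* otherwise. By rational independence, $\tau$ determines $i_p$ and all the differences $v_{i_r}-v_{j_r}$, so no level is of both kinds. For a stray level, let $r(\tau)$ be the first $r\ne p$ with a nonzero difference. Since nonzero differences of step values are distinct, $\tau$ also determines the index $j_{r(\tau)}$. Let $x^\tau$ be the point obtained from $x$ by replacing $x_{r(\tau)}$ with a fixed point of the step having that index.

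Choose $\theta>0$ so that, for each $p$, distinct $p$-levels are more than $4\theta$ apart, and so that distinct values $c_B$ are more than $2\theta$ apart. With $\zeta$ as above, put

$$\varphi(t)=\sum_Bs_B\max\{0,\,1-|t-c_B|/\theta\}$$

$$D_p(x)=\sum_{\tau\text{ a stray }p\text{-level}}\zeta\big(|w_p\psi(x_p)-\tau|/\theta\big)\,\varphi[\Psi(x^\tau)]$$

$$u_q=\varphi(\Psi)-\frac12\sum_{p=1}^nD_p$$

We have $|\varphi|\le1$, and at most one summand of $D_p$ is nonzero at any point. This gives property 1. The summand indexed by $\tau$ does not depend on $x_{r(\tau)}$. Grouping by $r(\tau)$, we see that $D_p$ is a sum of $n-1$ continuous functions of norm at most 1, each omitting a coordinate. This gives the bound on the size.

If $x_p$ lies in a step, then $w_p\psi(x_p)$ is a proper $p$-level, so $D_p(x)=0$. This gives property 2.

For property 3, let $x\in P^\pm$ have $x_p$ in a gap and $x_r$ in the step with index $j_r$ for each $r\ne p$. Then $u_q(x)=\varphi[\Psi(x)]-D_p(x)/2$. If $\varphi[\Psi(x)]=0$, then $|u_q(x)|\le1/2$. Otherwise $|\Psi(x)-c_B|<\theta$ for a unique box $B$, with step indices $i_1,\dots,i_n$. For the level $\tau$ given by equation 1.7, we have

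$$\Psi(x)-c_B=w_p\psi(x_p)-\tau$$

If $\tau$ is stray, the replacement that defines $x^\tau$ moves a coordinate within its own step. Hence $D_p(x)=\varphi[\Psi(x^\tau)]=\varphi[\Psi(x)]$, and again $|u_q(x)|\le1/2$.

If $\tau$ is proper, then $D_p(x)=0$. The number $w_p\psi(x_p)$ lies between the proper levels of the two steps adjacent to the gap, and it is within $\theta$ of $w_pv_{i_p}$. So $i_p$ indexes one of these two steps. The box $B$ then contains a point within $2\gamma<\delta$ of $x$. Thus $s_B=\pm1$ and $\pm u_q(x)\ge0$. ∎

Theorem 3 identifies the feature of Kolmogorov's construction that is needed for exactness. The classical Devil's staircase contributes nothing to the required count. Neither does a Brownian path, although it is nowhere differentiable, since it almost surely carries Lebesgue measure to an absolutely continuous measure. In Theorem 2 with $d=1$, on the other hand, each $S(\psi_q)$ must have full measure. A function that is differentiable on a set and maps it into a null set has derivative zero almost everywhere on it (Serrin and Varberg 1969). These $\psi_q$ are therefore necessarily strictly increasing with derivative zero almost everywhere.

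The same fact shows that a form of the sparsity of Jacobians observed by Freedman (2024) is forced. Let $n\ge3$, and consider any formula 1.1 with universal inner functions that are monotone or Lipschitz. Then, for each $p$ and almost every $t$, at most two of the $2n+1$ derivatives $\psi'_{pq}(t)$ are nonzero.

Our lower bounds concern exact representation. They use both the additivity of the inner sums and their independence of $f$, and they do not determine how many nonsmooth terms are needed when one asks only for density. Nor have we minimized $K$ in Theorem 2, except for $d=1$ and $n\ge3$, where $K=2$ is optimal by Sternfeld's theorem. On the square, it would be interesting to know whether two staircase terms and three linear ones suffice.
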